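# Learning Monotone Formulas by Arbitrary Monotone Hypotheses Is as Hard as Weakly Automating ACC⁰-Frege

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PAC-learning when the hypothesis must be a monotone function but may have any efficiently evaluable representation. We prove two worst-case hardness results:

1. If monotone formulas can be weakly learned in this sense in quasipolynomial time, then for all constants $d$ and $m$, depth-$d$ Frege with $\mathrm{MOD}_m$ gates is weakly automatable in randomised quasipolynomial time.
2. If monotone circuits can be weakly learned in this sense in polynomial time, then Resolution and Cutting Planes with unary coefficients are weakly automatable in randomised polynomial time.

Both follow from reductions to the gap learning problem of Cavalar, de Rezende, Gray and Santhanam [CRGS26] with its upper size threshold set to infinity. The main technical step is a version of the Yao–Beigel–Tarui theorem for proofs, valid for composite moduli.

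## 1 Introduction

**Monotone hypotheses.** Cavalar, de Rezende, Gray and Santhanam [CRGS26] showed, under the randomised Exponential-Time Hypothesis, that learning monotone formulas on $N$ bits by much larger monotone circuits takes time $N^{\Omega(\log N)}$. Their central object is a promise problem $\mathsf{mCFGL}_{s_1}^{s_2}$. Its input is a sampler of labelled examples, and either a monotone formula of size $s_1$ fits every example, or no monotone circuit of size below $s_2$ correlates with the labels.

Their proof ends in a monotone circuit lower bound, so it concerns only learners that output monotone circuits. This is a real restriction, since some monotone functions in $\mathsf P$ need monotone circuits of exponential size [Tar88]. A learner that must return a monotone predictor could output a monotone span program, or a general circuit with a proof of its monotonicity. We therefore ask:

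> *How hard is gap learning when $s_2=\infty$, that is, when no monotone function at all correlates with the labels of a no-instance?*

The hardness results we know that cover all such learners make no use of the monotonicity of the hypothesis. They rule out improper learning altogether, under cryptographic assumptions [KV94, DLM+09], average-case assumptions [DS16], or the existence of hard languages with zero-knowledge proofs [ABX08].

**Automatability.** The worst-case hardness of SAT is unlikely to answer the question, because with $s_2=\infty$ the no-instances have short certificates (Proposition 5.5). We need a starting problem with certificates on both sides.

Proof complexity supplies one. A proof system is *weakly automatable* if satisfiable formulas can be efficiently distinguished from formulas with short refutations [Pud03, AB04]. Automating Resolution is $\mathsf{NP}$-hard [AM20], but that theorem does not settle weak automatability. To our knowledge, no quasipolynomial algorithm is known for this problem even for Resolution. Nor is its hardness known to imply that improper learning is hard.

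Alekhnovich et al. [ABFKP08] used proof search algorithms to obtain learning algorithms. Pich and Santhanam [PS22] showed, for strong proof systems satisfying additional hypotheses, that *provable* learnability and *provable* automatability are equivalent. We go from learning to weak automatability, for standard systems and with no provability condition on the learner.

### 1.1 Our Results

A *monotone hypothesis class* is any polynomial-time evaluable representation scheme in which every description denotes a monotone function. It need not be contained in any class for which lower bounds are known.

**Theorem 1.1 (Informal).** *Suppose that, for some $d$ and $m$, depth-$d$ Frege with $\mathrm{MOD}_m$ gates is not weakly automatable in randomised quasipolynomial time. Then monotone formulas of size $N$ on $N$ bits cannot be weakly learned in quasipolynomial time by any monotone hypothesis class.*

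For monotone circuits as concepts and a weaker proof system, the reduction takes polynomial time.

**Theorem 1.2 (Informal).** *If monotone circuits can be weakly learned in polynomial time by some monotone hypothesis class, then Resolution and Cutting Planes with unary coefficients are weakly automatable in randomised polynomial time.*

The formal statements are the two items of Theorem 5.4. Parity games reduce to weakly automating Resolution [BPT14], so a learner as in Theorem 1.2 would put parity games in $\mathsf{BPP}$.

Our assumption differs from that of [CRGS26], and neither result subsumes the other. Theorem 1.1 covers every representation of the hypothesis and excludes every quasipolynomial running time. Its hardness is due to monotonicity alone: the label of each example can be made the negation of one of its input bits (Remark 3.2).

The proof of Theorem 1.1 also gives a simulation that is independent of learning.

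**Theorem 1.3 (Informal).** *Add to a 3-CNF formula $F$ a variable for each conjunction of polylogarithmically many variables. If $F$ has a quasipolynomial-size $\mathsf{ACC}^0$-Frege refutation, then the extended formula has a quasipolynomial-size Cutting Planes refutation.*

This is Corollary 4.9. The corresponding collapse for circuits is due to Yao [Yao90] and Beigel and Tarui [BT94], building on Toda [Tod91]. For proofs, Maciel and Pitassi [MP97] obtained a collapse to depth three for prime-power moduli, using a threshold connective. Buss, Kołodziejczyk and Zdanowski [BKZ15] obtained one without thresholds for prime moduli. We are not aware of an earlier collapse of this kind for general moduli.

### 1.2 Technical Overview

**Hypotheses as certificates.** Regard $F$ as a system of constraints over $\mathbb Z_q$, including the constraints $z_i\in\{0,1\}$. We index positive examples by uniformly random vectors $a$ and negative examples by uniformly random vectors $b$. The example for $a$ lies below the example for $b$ exactly when $a-b$ is a solution.

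If a solution $z$ exists, the shift $a\mapsto a-z$ matches every positive example with a negative example above it, and no monotone function beats a coin toss. An accurate monotone hypothesis is thus a certificate of unsatisfiability that can be checked by sampling. A learner searches for such certificates.

The encoding of constraints as input bits is the usual one [RM99, GP18], with subtraction in place of the index gadget. Monotone circuits were used as unsatisfiability certificates in [HP17, FPPR17], and an arithmetic relative appears in [Hru20, Par26]. The shift makes the certificates checkable from random examples.

**From proofs to monotone circuits.** By the Karchmer–Wigderson correspondence [KW90] and its dag-like version [Raz95, Sok17], a small certificate exists if two players holding $a$ and $b$ can cheaply find a constraint violated by $a-b$. The players hold additive shares, so they can evaluate any linear form with $O(\log q)$ bits [Ben86]. When $q$ is a large enough polynomial they can count, and hence follow a Cutting Planes proof.

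**Reaching ACC⁰-Frege.** If the players also share all monomials of polylogarithmic degree, the Yao–Beigel–Tarui theorem lets them evaluate any $\mathsf{ACC}^0$ formula, provided the shared values come from a Boolean assignment. But $a-b$ is arbitrary, and the players cannot afford to check it. If their evaluations make an inference look unsound, they must trace the fault to a single monomial.

We organise this search as a game in the style of Pudlák and Buss [PB94], and remove the connectives of the proof one layer at a time. Modular layers are removed by ring homomorphisms. Disjunctions are replaced by approximate counts, whose accuracy follows from linear inequalities that can be enforced by binary search.

## 2 Preliminaries

### 2.1 Monotone Complexity and Learning

Monotone circuits have binary $\wedge$ and $\vee$ gates and may use constants. The size of a formula is its number of leaves. We write $[P]$ for the $0/1$ truth value of $P$, and $y^T$ for the product of a set $T$ of variables. *Quasipolynomial* in $s$ means $2^{(\log s)^{O(1)}}$.

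**Definition 2.1.** A *monotone hypothesis class* is a polynomial-time map $(h,u)\mapsto h(u)\in\{0,1\}$ such that, for every string $h$ and every $N$, the function $u\mapsto h(u)$ is monotone on $\{0,1\}^N$.

Let $\tau(N)\ge N$ be time-constructible. A concept class is *weakly learnable in time $\tau$* by this hypothesis class if some randomised algorithm has the following property. For every concept $f$ on $N$ bits and every distribution $\mu$, given examples $(u,f(u))$ with $u\sim\mu$, it halts within $\tau(N)$ steps and with probability at least $2/3$ outputs $h$ with
$$\Pr_{u\sim\mu}[h(u)=f(u)]\ge \frac12+\frac1{\tau(N)}.$$

Ill-formed descriptions may denote the constant $0$. For example, general circuits accompanied by a monotonicity proof, in any fixed sound and efficiently checkable system, form a monotone hypothesis class. We will use the fact that the output is monotone even when the examples fit no concept.

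### 2.2 Proof Complexity

**Cutting Planes.** Lines are inequalities $L\ge c$, where $L$ is a homogeneous linear form with integer coefficients and $c$ is an integer. The axioms are $x_i\ge0$, $-x_i\ge-1$, and the inequalities expressing the clauses. One may add two lines, multiply a line by a positive integer, or derive $L\ge\lceil c/k\rceil$ from $kL\ge c$ for a positive integer $k$. A refutation ends in $0\ge1$. In $\mathrm{CP}^*$, size is measured with coefficients in unary. This system polynomially simulates Resolution [CCT87].

**Frege with modular gates.** We follow [BIK+97]. Fix $m\ge2$. Formulas use constants, $\neg$, binary $\vee$, and connectives $\mathrm{MOD}_{m,a}(A_1,\dots,A_k)$ stating that the number of true arguments is $a$ modulo $m$. There are finitely many sound schematic rules for the Boolean connectives. In addition there are the axioms $\mathrm{MOD}_{m,0}()$, $\neg\mathrm{MOD}_{m,a}()$ for $a\not\equiv0$, and
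$$\mathrm{MOD}_{m,a}(\vec A,B)\leftrightarrow\big(\mathrm{MOD}_{m,a}(\vec A)\wedge\neg B\big)\vee\big(\mathrm{MOD}_{m,a-1}(\vec A)\wedge B\big),$$
where $\wedge$ and $\leftrightarrow$ are abbreviations.

Depth is nesting depth, with each maximal block of disjunctions or of negations counted once. Size is the total number of symbols. An $\mathrm F_d[m]$-refutation derives $0$ from the given clauses using formulas of depth at most $d$.

**Definition 2.2.** The *separation problem* of a proof system takes a 3-CNF formula $F$ and an integer $s$ at least the length of $F$. It asks to accept if $F$ has a refutation of size at most $s$, and to reject if $F$ is satisfiable. The system is *weakly automatable in randomised time $t(s)$* if a bounded-error algorithm solves this problem in time $t(s)$.

Restricting to 3-CNF formulas loses nothing, since a wide clause has a short Resolution derivation from its standard splitting.

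## 3 The Shifted Distribution

### 3.1 The Distribution $\mathcal D_{\mathcal C}$

A *constraint system* $\mathcal C$ over $\mathbb Z_q$ has a set $V$ of variables and a list of constraints. Each constraint $C$ consists of a scope $I_C\subseteq V$ and a set $R_C\subseteq\mathbb Z_q^{I_C}$ of allowed values. We always take $q$ to be a power of two.

Examples have one coordinate for each pair $(C,\alpha)$ with $\alpha\in\mathbb Z_q^{I_C}$. For $a,b\in\mathbb Z_q^V$, define
$$u^+(a)_{C,\alpha}=\big[\alpha=a|_{I_C}\big],\qquad u^-(b)_{C,\alpha}=\big[\alpha-b|_{I_C}\in R_C\big].$$
The distribution $\mathcal D_{\mathcal C}$ outputs $(u^+(a),1)$ or $(u^-(b),0)$, each with probability $1/2$, where $a$ and $b$ are uniform.

**Lemma 3.1.** *If $\mathcal C$ is satisfiable, then every monotone function agrees with the label of $\mathcal D_{\mathcal C}$ with probability at most $1/2$.*

*Proof.* Let $z$ be a solution. For every $a$ we have $u^+(a)\le u^-(a-z)$ coordinatewise. Since $a-z$ is uniform when $a$ is, a monotone $h$ satisfies $\mathbb E\,h(u^+(a))\le\mathbb E\,h(u^-(b))$. Its agreement is
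$$\tfrac12\,\mathbb E\,h(u^+(a))+\tfrac12\big(1-\mathbb E\,h(u^-(b))\big)\le\tfrac12.\qquad\square$$

**Remark 3.2.** The proof is unaffected if we pad the examples with zeros. It is also unaffected if we add a coordinate equal to $0$ on positive examples and $1$ on negative examples. The negation of that coordinate then predicts the label perfectly.

### 3.2 From Linear Queries to Monotone Circuits

A *linear query program* for $\mathcal C$ is a rooted dag in which each node stores a list of linear equations over $\mathbb Z_q$. The list at the root is empty.

An internal node asks a homogeneous linear form $L'$ and has a child for each answer $e\in\mathbb Z_q$. That child stores a sublist of the parent's list extended by $L'(z)=e$.

At a leaf, either the stored equations have no solution, or they include equations $z_i=t_i$ for all $i$ in the scope of some constraint $C$, with $(t_i)_{i\in I_C}\notin R_C$.

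**Lemma 3.3.** *If $\mathcal C$ has a linear query program with $S$ nodes and at most $k$ equations per node, then a monotone circuit of size $O(Sq^{k+2})$ is correct on the whole support of $\mathcal D_{\mathcal C}$. If the program is a tree of depth $D$, then so is a monotone formula of size at most $q^{2D}$.*

*Proof.* Write the list at a node $\nu$ as $\vec L(z)=\vec t$. For every vector $\lambda$ over $\mathbb Z_q$ of the same length as $\vec t$, we construct a gate $g_{\nu,\lambda}$ that

- accepts $u^+(a)$ whenever $\vec L(a)=\lambda$, and
- rejects $u^-(b)$ whenever $\vec L(b)=\lambda-\vec t$.

The gate at the root is then the required circuit.

At a leaf with unsolvable equations, such $a$ and $b$ cannot both exist, since $a-b$ would be a solution. A constant therefore suffices. At a leaf violating $C$, use the input $(C,\alpha)$, where $\alpha$ consists of the entries of $\lambda$ belonging to the equations $z_i=t_i$.

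At an internal node asking $L'$, with children $\nu_e$, put
$$g_{\nu,\lambda}=\bigvee_{\mu\in\mathbb Z_q}\ \bigwedge_{e\in\mathbb Z_q} g_{\nu_e,\,(\lambda,\mu)|_{\nu_e}},$$
where the restriction keeps the entries of the equations stored at $\nu_e$. If $\vec L(a)=\lambda$, the conjunction with $\mu=L'(a)$ accepts $u^+(a)$. If $\vec L(b)=\lambda-\vec t$, then for each $\mu$ the gate with $e=\mu-L'(b)$ rejects $u^-(b)$. Both size bounds follow from this recursion. $\square$

## 4 Counting Refutations for ACC⁰-Frege

Throughout this section $d$ and $m$ are fixed. All primes divide $2m$, all clauses have width $O(1)$, and implicit constants may depend on $d$ and $m$.

### 4.1 The Game

Let $\Gamma$ be a CNF formula over variables $Y$, and let $K\ge1$ be an integer. A *$(0,K)$-atom* is a product of at most $K$ variables. For a prime $p$, a *$(p,K)$-atom* is a function $\{0,1\}^Y\to\{0,1\}$ of degree at most $K$ over $\mathbb F_p$.

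For $p$ zero or prime, a *$(p,K)$-form* is a function $\{0,1\}^Y\to\mathbb Z$ that is a sum of at most $2^K$ such atoms, each with a sign. We stress that forms are functions: two expressions that agree on the cube are the same form.

**Definition 4.1.** The Prover asks forms $\Phi$, and the Adversary answers each with an integer $E(\Phi)$. A repeated question keeps its answer. The Prover wins when the answers given violate one of these rules:

- **(R1)** $E(c)=c$ for a constant $c$.
- **(R2)** $E(\Phi+\Psi)=E(\Phi)+E(\Psi)$.
- **(R3)** $E(\Phi\Psi)=E(\Phi)E(\Psi)$.
- **(R4)** The answers to the variables of a clause of $\Gamma$ are not its falsifying assignment.

A *$(p,K)$-refutation* of $\Gamma$ is a winning strategy that asks at most $K$ questions, each a $(p,K)$-form. For a prime power $Q$, the *game modulo $Q$* has answers in $\mathbb Z_Q$ and the same rules.

An atom $h$ satisfies $h\cdot h=h$. The only idempotents in $\mathbb Z$ or $\mathbb Z_Q$ are $0$ and $1$, so any other answer to an atom violates (R3).

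**Lemma 4.2.** *Let a $(p,K)$-form $\Phi$ be written with $t^+$ positive and $t^-$ negative atoms, where $t^++t^-\le2^K$. By asking $O(K)$ many $(p,K)$-forms, the Prover either wins or finds that $E(\Phi)\in[-t^-,t^+]$. Modulo $Q$, the conclusion is that $E(\Phi)$ has a representative in this interval.*

*Proof.* The empty sum is covered by (R1). Otherwise, if the answer is out of range, split the sum into halves and ask both. Unless (R2) fails, one half is outside its own range. After at most $K$ steps we reach a single signed atom $\pm h$ that is out of range. Asking $h$ and $0$ gives a violation. $\square$

**Lemma 4.3.** *Let $Q\ge2^{2K+2}$ be a prime power. A $(p,K)$-refutation gives a winning strategy modulo $Q$ that asks $O(K^2)$ many $(p,K)$-forms.*

*Proof.* Run the given strategy. For each question, apply Lemma 4.2 and pass on the unique representative of the answer in $[-2^K,2^K]$. If these integers violate (R1), (R2) or (R3), the two sides differ by a nonzero integer of absolute value less than $Q$. So the rule also fails modulo $Q$. A violation of (R4) transfers directly. $\square$

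For $p=0$, failures of multiplication can be traced to monomials. Call a strategy *local* if it always ends with a violation of (R2), (R4), or the following rule:

- **(R5)** For a set $T$ of variables, all asked along with $y^T$, we have $E(y)\in\{0,1\}$ for $y\in T$ and $E(y^T)=\prod_{y\in T}E(y)$.

For $T=\emptyset$ this says that $E(1)=1$.

**Lemma 4.4.** *A winning strategy that asks $(0,K)$-forms, over $\mathbb Z$ or modulo $Q$, can be made local by asking $O(K)$ further $(0,2K)$-forms.*

*Proof.* Suppose (R2) never fails below. Then $E(0)=0$ and $E(-\Phi)=-E(\Phi)$ whenever these forms are asked. If (R1) has failed for $c$, repeatedly splitting $c$ into halves leads to $E(1)\ne1$.

Suppose (R3) has failed for $\Phi,\Psi$. Split $\Phi$ into halves $\Phi'+\Phi''$, and ask $\Phi'$, $\Phi''$, $\Phi'\Psi$ and $\Phi''\Psi$. Then (R3) fails for $\Phi',\Psi$ or for $\Phi'',\Psi$. Continue until the first factor is a signed monomial, do the same for the second, and remove the signs. We obtain
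$$E(y^{T\cup T'})\ne E(y^T)E(y^{T'}).$$
Once the variables of $T\cup T'$ are asked, (R5) fails for $T$, $T'$ or $T\cup T'$. $\square$

### 4.2 Removing a Layer

We first return from $p$-atoms to monomials, using modulus amplification as in [Tod91, Yao90, BT94].

**Lemma 4.5.** *Let $p$ be prime and $|Y|\le2^K$. If $\Gamma$ has a $(p,K)$-refutation, then it has a $(0,O(K^3))$-refutation.*

*Proof.* Put $\kappa=2K+2$ and $Q=p^\kappa$, and let
$$A(t)=\sum_{j=\kappa}^{2\kappa-1}\binom{2\kappa-1}{j}t^j(1-t)^{2\kappa-1-j}.$$
Then $t^\kappa$ divides $A(t)$, and $(1-t)^\kappa$ divides $1-A(t)$. So if an integer polynomial $P$ is congruent to an atom $h$ modulo $p$ on the cube, then $A(P)$ is congruent to $h$ modulo $Q$.

Hence every $(p,K)$-form $\Phi$ is congruent modulo $Q$ to a multilinear polynomial $\widehat\Phi$ of degree at most $2\kappa K$ with coefficients in $\{0,\dots,Q-1\}$. This polynomial is unique, because a multilinear polynomial that vanishes modulo $Q$ on the cube has all its coefficients divisible by $Q$. Since $|Y|\le2^K$, it is a $(0,O(K^3))$-form.

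Run the strategy of Lemma 4.3, answering $\Phi$ by $E(\widehat\Phi)\bmod Q$. Suppose it ends with a violation of (R3). We have
$$\widehat\Phi\,\widehat\Psi=\widehat{\Phi\Psi}+Q\Theta$$
for a $(0,O(K^3))$-form $\Theta$. Asking $\widehat\Phi\,\widehat\Psi$, $Q$, $\Theta$ and $Q\Theta$ produces a violation over $\mathbb Z$. The same argument handles (R2).

For (R1), note that $\widehat c$ is a constant congruent to $c$. For (R4), we have $\widehat y=y$, and $E(y)$ is Boolean unless the Prover has already won. $\square$

An *extension* $\Gamma'$ of $\Gamma$ adds a sequence of new variables, each defined as a Boolean function of $O(1)$ old or earlier new variables, together with clauses expressing the definitions. Unfolding the definitions assigns to each new variable $y$ a function $g_y:\{0,1\}^Y\to\{0,1\}$. We use two kinds of extension:

- It is *$p$-algebraic* if every $g_y$ has degree $O(1)$ over $\mathbb F_p$.
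- It is *disjunctive of length $s$* if each definition has the shape $y=y'\vee y''$, and each $y$ unfolds to a disjunction of at most $s$ old variables, counted with repetitions.

**Lemma 4.6.** *If a $p$-algebraic extension of $\Gamma$ has a $(0,K)$-refutation, then $\Gamma$ has a $(p,O(K))$-refutation.*

*Proof.* Substitute $g_y$ for each new variable $y$ in every question, and put $g_y=y$ for old variables. Monomials become $(p,O(K))$-atoms. Substitution preserves constants, sums and products, so violations of (R1)–(R3) transfer, as do violations of old clauses.

Suppose a new clause is falsified. For each of its variables take $g_y$ if the answer was $1$, and $1-g_y$ otherwise. The product of these $O(1)$ functions is identically zero, because the $g_y$ satisfy their definitions. Ask the constants $0$ and $1$, the factors, and the partial products. The rules force the answer to the full product to be both $1$ and $0$. $\square$

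**Lemma 4.7.** *If a disjunctive extension of $\Gamma$ of length at most $2^K$ has a $(0,K)$-refutation, then $\Gamma$ has a $(2,\mathrm{poly}(K))$-refutation.*

*Proof.* By Lemma 4.4, after increasing $K$ by a constant factor, we can take the given strategy to be local. We say that the Prover *may assume* a statement about the answers if, whenever it is false, she can win by asking $\mathrm{poly}(K)$ many $(2,\mathrm{poly}(K))$-forms over the old variables.

Let $\mathbb F$ be the field with $2^{4K}$ elements, and put $M=|\mathbb F|^K$ and $\eta=K/|\mathbb F|$. Define $S_y=y$ for an old variable, and $S_y=S_{y'}+S_{y''}$ for a new variable $y=y'\vee y''$. The intended truth value of $y$ is
$$\beta(y)=[E(S_y)>0].$$

*Step 1: a form that approximates $\beta(y)$.* Fix an old or new variable $y$. Pad the summands of $S_y$ with zeros and index them as $w_v$ for $v\in\{0,1\}^K$. For $r\in\mathbb F^K$, define
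$$S_v=w_v,\qquad f_v(r)=w_v\qquad(|v|=K),$$
$$S_v=S_{v0}+S_{v1},\qquad f_v(r)=f_{v0}(r)+r_{|v|+1}f_{v1}(r)\qquad(|v|<K).$$
Here $S_v$ is integer-valued, while $f_v(r)$ takes values in $\mathbb F$ and does not depend on $r_1,\dots,r_{|v|}$. Put
$$W_v=\sum_{r\in\mathbb F^K}[f_v(r)\ne0].$$
For fixed $r$, the coordinates of $f_v(r)$ over $\mathbb F_2$ are linear in the old variables. Thus $[f_v(r)\neq0]$ is a $(2,8K)$-atom, as is every Boolean function of the pair $(f_{v0}(r),f_{v1}(r))$.

We claim that, for $|v|<K$ and $i\in\{0,1\}$, each of
$$W_v,\qquad M-W_v,\qquad W_{v0}+W_{v1}-W_v,\qquad W_v-W_{vi}+M/|\mathbb F| \tag{1}$$
is a sum of at most $2M$ such atoms with positive signs.

This is immediate for the first two. In the third, the contribution of each $r$ is a function of the pair with values in $\{0,1,2\}$, so it is a sum of two atoms.

For the fourth, group the vectors $r$ by all coordinates other than $r_{|v|+1}$. There are $M/|\mathbb F|$ groups, and the pair does not vary within a group. If $f_{vi}\ne0$, then $f_v$ vanishes for at most one member of the group. Therefore
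$$1+\sum_{r\text{ in the group}}\big([f_v(r)\ne0]-[f_{vi}(r)\ne0]\big)$$
is a function of the pair with values in $\{0,\dots,|\mathbb F|+1\}$, and so is a sum of $|\mathbb F|+1$ atoms. Summing over the groups proves the claim.

By Lemma 4.2, (R1) and (R2), at any given $v$ the Prover may assume that all expressions in (1) are nonnegative when each $W$ is replaced by its answer.

Call $v$ *good* if either $E(S_v)=E(W_v)=0$, or
$$E(S_v)>0\quad\text{and}\quad 1-\frac{K-|v|}{|\mathbb F|}\le\frac{E(W_v)}M\le1.$$
The Prover may assume that a given leaf is good, since there $W_v=Mw_v$. If both children of $v$ are good, the inequalities from (1) and $E(S_v)=E(S_{v0})+E(S_{v1})$ imply that $v$ is good.

So if the root is not good, the Prover repeatedly moves to a child that is not good, and wins within $K$ levels. Write $W_y$ for the form at the root. We have shown that she may assume
$$E(S_y)\ge0,\qquad 0\le E(W_y)/M\le1,\qquad |E(W_y)/M-\beta(y)|\le\eta. \tag{2}$$

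*Step 2: answering questions.* Let $\Phi=\sum_Tc_Ty^T$ be the multilinear expansion of a $(0,K)$-form in the old and new variables. Define
$$\Phi^*=\sum_Tc_TM^{K-|T|}\prod_{y\in T}W_y,\qquad e(\Phi)=E(\Phi^*)/M^K.$$
The map $\Phi\mapsto\Phi^*$ is additive, and $\Phi^*$ is a $(2,O(K^3))$-form in the old variables.

For a monomial, apply (2) to its variables and ask the partial products. By (R1) and (R3), the Prover may assume
$$\Big|e(y^T)-\prod_{y\in T}\beta(y)\Big|\le K\eta. \tag{3}$$
If $\Phi$ is a sum of $t\le2^K$ signed monomials, she may also assume
$$\operatorname{dist}(e(\Phi),\mathbb Z)\le tK\eta<1/4. \tag{4}$$
Indeed, distance to $\mathbb Z$ is subadditive. If (4) fails and (R2) holds, then one half of the sum violates its own bound. Repeated halving reaches a monomial that violates (3).

Now run the local strategy for the extension, answering $\Phi$ by the integer nearest to $e(\Phi)$. Check (4) for every question, (3) for every monomial asked, and (2) for every variable asked.

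*Step 3: transferring the violation.* By (3), each monomial $y^T$ is answered by $\prod_{y\in T}\beta(y)$, so (R5) is never violated. Three possibilities remain.

- The simulated answers violate (R2). The three rounding errors total less than $1$, so the starred forms violate (R2) too.
- They falsify a clause defining $y=y'\vee y''$. The answers to $S_y,S_{y'},S_{y''}$ are nonnegative, so these answers violate (R2).
- They falsify an old clause. For its variables, $\beta(y)=E(y)$ unless (R3) fails, so the real answers falsify the same clause.

In each case the Prover wins. $\square$

### 4.3 Main Theorem

**Theorem 4.8.** *For all $d$ and $m$ there is a constant $c$ such that the following holds. If a 3-CNF formula $F$ of length at most $s$, where $s\ge4$, has an $\mathrm F_d[m]$-refutation of size at most $s$, then it has a $(0,\lceil\log_2s\rceil^c)$-refutation.*

*Proof.* We construct a formula $\Gamma$ from $F$ by $O(1)$ extensions, refute it, and then remove the extensions.

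*The formula $\Gamma$.* Take a variable $y_A$ for each subformula $A$ of the refutation, with $y_{x_i}=x_i$. Constants, negations and binary disjunctions get their usual definitions.

Let $\rho$ range over the maximal prime powers dividing $m$. For every prefix $\vec A$ of an argument list of a modular connective, and every $j\in\mathbb Z_\rho$, take a counter variable $y_{\rho,j,\vec A}$. Define
$$y_{\rho,j,()}=[j=0],\qquad y_{\rho,j,(\vec A,B)}=\begin{cases}y_{\rho,j,\vec A}&\text{if }y_B=0,\\ y_{\rho,j-1,\vec A}&\text{if }y_B=1,\end{cases}$$
$$y_{\mathrm{MOD}_{m,a}(\vec A)}=\bigwedge_\rho y_{\rho,\,a\bmod\rho,\,\vec A}.$$
Let $\Gamma$ be $F$ together with the clauses of all these definitions. It has $O(s)$ variables.

*The layers.* Define the depth of a list as the largest depth of its members, and as $0$ for the empty list. For $i=0,\dots,d$, introduce variables in this order.

1. Constants, negations and modular formulas of depth $i$. Each unfolds to a function of $O(1)$ earlier variables, so this extension is $2$-algebraic.
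2. Disjunctions of depth $i$. This extension is disjunctive of length $s$.
3. For each $\rho=p^e$ in turn, the counters modulo $\rho$ of lists of depth $i$.

The extensions in the third step are $p$-algebraic. To see this, let $\vec B$ be the longest prefix of $\vec A$ whose counters were introduced earlier, and let $\sigma$ be the sum of the variables of the remaining arguments. Then $y_{\rho,j,\vec A}$ unfolds to
$$\sum_{k=0}^{\rho-1}[\sigma\equiv k\bmod\rho]\cdot y_{\rho,j-k,\vec B}.$$
For $i=0$ it unfolds simply to $[\sigma\equiv j\bmod\rho]$, with $\sigma$ the sum over the whole list. By Lucas' theorem,
$$[\sigma\equiv k\bmod\rho]\equiv\binom{\sigma+\rho-1-k}{\rho-1}\pmod p.$$
By Vandermonde's identity, the right side is an integer combination of elementary symmetric polynomials of degree less than $\rho$ in the summands of $\sigma$. So each counter has degree at most $\rho$ over $\mathbb F_p$.

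*Refuting $\Gamma$.* Let $A_1,\dots,A_t$ be the lines of the refutation, and put $\Phi_i=\sum_{j\le i}y_{A_j}$. In what follows, the Prover stops as soon as a rule fails.

We have $E(\Phi_0)=0$. Since $A_t$ is the constant $0$, we also have $E(y_{A_t})=0$, and Lemma 4.2 gives $E(\Phi_t)=E(\Phi_{t-1})\le t-1$. Binary search finds $i$ with $E(\Phi_{i-1})=i-1$ and $E(\Phi_i)\ne i$. Hence $E(y_{A_i})=0$.

For each premise $A_j$ of $A_i$, Lemma 4.2 gives $E(\Phi_{i-1}-y_{A_j})\le i-2$. Hence $E(y_{A_j})=1$.

The line $A_i$ is a clause of $F$, an instance of a modular axiom, or the conclusion of a schematic rule. Ask the $O(1)$ variables corresponding to the subformulas of that clause or scheme. For a modular axiom, also ask the counters of the lists involved. If the answers were Boolean and satisfied all clauses of $\Gamma$ on these variables, then true premises would force a true conclusion. So a rule fails, and $\Gamma$ has a $(0,O(\log s))$-refutation.

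*Removing the layers.* Choose the initial $K=O(\log s)$ so that $2^K$ bounds both $s$ and the number of variables. Remove the extensions in reverse order, each time applying Lemma 4.6 or Lemma 4.7 and then Lemma 4.5. Each removal increases $K$ polynomially, and there are $O(1)$ removals. $\square$

To derive Theorem 1.3, recall that a *Stabbing Planes* refutation is a tree that branches on $L\ge c$ versus $L\le c-1$, for integer $L$ and $c$. At each leaf, the branching inequalities and the clauses have no common solution in $[0,1]^n$. Fleming et al. [FGI+21] proved that such a refutation, of size $S$ and with coefficients of absolute value at most $B$, gives a Cutting Planes refutation of size $S(Bn)^{O(\log S)}$.

**Corollary 4.9.** *In the setting of Theorem 4.8, put $K=\lceil\log_2s\rceil^c$. Extend $F$ by variables $z_T$ and clauses expressing $z_T\leftrightarrow\bigwedge_{i\in T}x_i$, for all $|T|\le2K$. The resulting formula has a Cutting Planes refutation of size $2^{\mathrm{poly}(K)}$.*

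*Proof.* Identify $z_{\{i\}}$ with $x_i$. Make the strategy local by Lemma 4.4, and read each question as a linear form in the $z_T$. Branch on its integer value in $[-2^{2K},2^{2K}]$. Values outside this interval are infeasible over the unit cube.

At the end of a play, a violation of (R2) makes the branching equations inconsistent. A violation of (R4) or (R5) fixes a variable outside $[0,1]$ or falsifies a clause. This is a Stabbing Planes refutation of size $2^{O(K^2)}$ with coefficients at most $2^{2K}$, and the cited theorem applies. $\square$

## 5 Learning Lower Bounds

We now define the problem of [CRGS26] with its upper threshold removed.

**Definition 5.1.** An instance of $\mathsf{mCFGL}^\infty$ is a circuit sampling a distribution on $\{0,1\}^N\times\{0,1\}$.

- In a *yes-instance*, some monotone formula of size at most $N$ is correct on the whole support.
- In a *no-instance*, every monotone function agrees with the label with probability at most $1/2$.

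The *circuit version* allows a monotone circuit of size at most $N$ in the yes-case.

Our no-instances are no-instances in the sense of [CRGS26] for every size threshold and every positive advantage.

### 5.1 Hardness of Gap Learning Without a Size Bound

**Theorem 5.2.** *For all $d$ and $m$, the separation problem of $\mathrm F_d[m]$ reduces to $\mathsf{mCFGL}^\infty$ by a deterministic many-one reduction in time quasipolynomial in $s$.*

*Proof.* Let $F$ have $n\le s$ variables, and assume $s\ge4$. Take $K=\lceil\log_2s\rceil^c$ from Theorem 4.8, and put $q=2^{2K+2}$. The system $\mathcal C$ has a variable $z_T$ over $\mathbb Z_q$ for each $T\subseteq\{1,\dots,n\}$ with $|T|\le2K$. Its constraints are:

- for each $T$, that $z_{\{i\}}\in\{0,1\}$ for all $i\in T$ and $z_T=\prod_{i\in T}z_{\{i\}}$;
- for each clause of $F$, that the corresponding $z_{\{i\}}$ are not its falsifying assignment.

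There are $2^{O(K^2)}$ constraints, each with a scope of size $O(K)$. So the examples of $\mathcal D_{\mathcal C}$ have $2^{O(K^2)}$ bits, and a sampler can be constructed in time $2^{O(K^2)}$.

If $F$ is satisfiable, then so is $\mathcal C$, and Lemma 3.1 applies.

Suppose $F$ has a refutation of size at most $s$. Theorem 4.8 and Lemmas 4.3 and 4.4 give a local strategy modulo $q$ that asks $O(K^2)$ many $(0,2K)$-forms. Replace each question $\sum_Tc_Tx^T$ by the linear query $\sum_Tc_Tz_T$, and store all the answers.

A play that violates (R2) has unsolvable equations. A play that violates (R4) or (R5) has asked every variable of a constraint and received forbidden values. We thus have a linear query program that is a tree of depth $O(K^2)$. By Lemma 3.3, a monotone formula of size $2^{O(K^3)}$ is correct on the support of $\mathcal D_{\mathcal C}$.

The reduction outputs the sampler with its examples padded by zeros to this length $N=2^{O(K^3)}$. $\square$

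**Theorem 5.3.** *The separation problem of $\mathrm{CP}^*$, and hence that of Resolution, reduces to the circuit version of $\mathsf{mCFGL}^\infty$ by a deterministic polynomial-time many-one reduction.*

*Proof.* Let $q$ be the least power of two above $3s$. The system $\mathcal C$ has variables $z_1,\dots,z_n$, the constraints $z_i\in\{0,1\}$, and the clause constraints of the previous proof. Its examples have $\mathrm{poly}(s)$ bits, and Lemma 3.1 handles the satisfiable case.

By Lemma 3.3 and padding, it remains to turn a refutation of size at most $s$ into a linear query program with $\mathrm{poly}(s)$ nodes and at most four equations per node.

Call an integer *feasible* for $L=\sum_ic_iz_i$ if it lies between the sum of the negative $c_i$ and the sum of the positive $c_i$. Every form we ask has $\sum_i|c_i|\le s$, so an answer has at most one feasible representative.

*Answers with no feasible representative.* On receiving such an answer to $L$, the program keeps only this equation. Let $L_j=\sum_{i\le j}c_iz_i$. While it holds an answer to $L_j$ with no feasible representative, it asks $z_j$ and $L_{j-1}$.

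If $z_j\notin\{0,1\}$ or the three equations are inconsistent, it is at a leaf. Otherwise the answer to $L_{j-1}$ has no feasible representative either, and the program keeps that equation and continues. At $j=0$ the stored equation is unsolvable.

*Following the refutation.* The main part of the program holds a line $L\ge c$ and an equation $L(z)=t$, where $t$ is feasible and $t<c$. It starts at the last line, $0\ge1$, by asking the zero form.

At a derived line it asks the left sides of the premises. Unless it enters the procedure above, it obtains a feasible value $t_1$, and a second one $t_2$ in the case of addition. Unless the equations are inconsistent, one of
$$t\equiv t_1+t_2,\qquad t\equiv kt_1,\qquad kt\equiv t_1\pmod q$$
holds, according to whether the rule is addition, multiplication or division. The two sides differ by at most $3s$, so they are equal as integers. Some premise is therefore violated by its value. The program keeps that equation and moves to that premise.

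No feasible value violates a Boolean axiom. At a clause, the program asks its at most three variables. Their values are non-Boolean, inconsistent with the stored equation, or falsifying, so it reaches a leaf.

A node is determined by a line, one of $O(n)$ stages of these procedures, and at most four residues. The program is acyclic and has $\mathrm{poly}(s)$ nodes. $\square$

### 5.2 From Gap Learning to PAC-Learning

**Theorem 5.4.** *Let $\mathcal H$ be any monotone hypothesis class.*

1. *Suppose monotone formulas of size $N$ on $N$ bits are weakly learnable by $\mathcal H$ in time $\tau(N)$. Then for all $d$ and $m$, the system $\mathrm F_d[m]$ is weakly automatable in randomised time $\mathrm{poly}(\tau(N))$, where $N=2^{(\log s)^{O(1)}}$ and the exponent depends on $d$ and $m$.*
2. *Suppose monotone circuits of size $N$ on $N$ bits are weakly learnable by $\mathcal H$ in time $\tau(N)$. Then $\mathrm{CP}^*$ and Resolution are weakly automatable in randomised time $\mathrm{poly}(\tau(N))$, where $N=\mathrm{poly}(s)$.*

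*Proof.* Construct the sampler of Theorem 5.2 or Theorem 5.3. Run the learner on its examples for $\tau=\tau(N)$ steps, and reject if it gives no output. Otherwise use $O(\tau^2)$ fresh examples to estimate the agreement of the hypothesis, to within $1/(3\tau)$ with probability at least $0.99$. Accept if the estimate exceeds $1/2+1/(2\tau)$.

If $F$ has a short refutation, the examples are labelled by a concept in the class, so we accept with probability at least $0.66$. If $F$ is satisfiable, every possible output is monotone and has agreement at most $1/2$, so we accept with probability at most $0.01$. Running the test twice and accepting if either run accepts gives the required error bounds. $\square$

### 5.3 Limits of the Approach

Finally, we justify starting from a separation problem instead of SAT.

**Proposition 5.5.** *If a language reduces to $\mathsf{mCFGL}^\infty$ by a deterministic many-one reduction in time $t$, then its complement is in $\mathsf{NTIME}(\mathrm{poly}(t))$. If the reduction is randomised with bounded error, then the complement has an Arthur–Merlin protocol running in time $\mathrm{poly}(t)$.*

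*Proof.* In a no-instance, the support contains $(u,1)$ and $(u',0)$ with $u\le u'$. Otherwise the upward closure of the positive examples would be a monotone function with agreement $1$. In a yes-instance there is no such pair. Two inputs to the sampler that produce such a pair therefore certify a no-instance. In the randomised case, Arthur first sends the coins of the reduction. $\square$

In particular, extending the subexponential-time reductions of [CRGS26] to $s_2=\infty$ would give subexponential-time Arthur–Merlin proofs of unsatisfiability.

We do not know whether Theorem 5.2 extends to $\mathsf{TC}^0$-Frege or to Frege, or whether Theorem 5.4 has a converse for some proof system.
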